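\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,makecell,pifont,xspace,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1:}~}
\newcommand{\alg}{\textsf{SafeCal}\xspace}
\newcommand{\equ}{\textsf{EquFL}\xspace}
\newcommand{\GAR}{\mathsf{GAR}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Fs}{\mathcal{F}_{\mathrm{syn}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Hs}{\mathcal{H}_{\mathrm{syn}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
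\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\yes}{\ding{51}}
\newcommand{\no}{\ding{55}}

\begin{document}
\title{Calibration Without Harm: Optimal Server-Side Updates for Fair Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL), a server can try to make the global model fairer by correcting the clients' aggregated update with the help of synthetic data. Yu et al.\ proved that their method of this kind, \equ, approaches the optimal training loss at rate $O(1/T)$, and that each corrected step is fairer than the uncorrected one. Their analysis needs FedAvg, exact gradients and a smooth, strongly convex fairness loss. We show that even then the final model can be less fair than that of FedAvg. We propose \alg, whose final model competes with every model in training loss plus $\gamma$ times the true fairness loss. It converges at the optimal accelerated rate. It allows mini-batches, biased aggregation and nonsmooth, nonconvex fairness losses. Up to a vanishing error it is never worse than the uncalibrated model, and its dependence on the synthetic-data error is optimal among methods with this property, including the constants. For large $\gamma$ we determine the best approximation factor exactly: any smaller factor requires a number of rounds exponential in the dimension.
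\end{abstract}

\begin{IEEEkeywords}
Federated learning, Fairness, Server-side Debiasing, Communication Complexity
\end{IEEEkeywords}

\section{Introduction}

Federated learning (FL)~\cite{mcmahan} trains one model on data that stay with their owners. A model with small average loss can still serve some demographic groups badly, and the server cannot inspect the data to find out. Most remedies therefore ask the clients to change their training or to report group statistics~\cite{fairfed,fedfb,erraji}.

Yu et al.~\cite{yu} proposed a remedy, \equ, that involves only the server. The server builds a synthetic dataset and adds the gradient of its fairness loss $\Fs$ to the aggregated update. Their Theorem~1 states that the training loss $\cL$ approaches its minimum at rate $O(1/T)$. Their Theorem~2 states that each corrected step has a smaller true fairness loss $\cF$ than the uncorrected step from the same point. These results leave three gaps. They do not show that the \emph{final} model is fairer. They assume that $\cF$ and $\Fs$ are smooth and strongly convex, whereas the losses used in~\cite{yu} are sums of absolute differences. And they cover only FedAvg with exact gradients.

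\para{Our contribution}We address these gaps with a new server-side method, \alg. Clients still return only a gradient at the broadcast model. The server keeps an uncalibrated model $\ba$ as an \emph{anchor} and runs an accelerated scheme in which movement away from $\ba$ is penalized. The penalty is placed so that it cancels the damage that wrong synthetic data or a biased aggregate can cause.

\para{Theory}Let $\cL$ be $\mu$-strongly convex and $\rho$-smooth, and put $\kappa=\rho/\mu$. In place of strong convexity of $\cF$, we assume that $\cF+\Lambda\cL$ is convex for some $\Lambda\ge0$. For convex sample losses, all four fairness losses of~\cite{yu} have this property. Let $\cH=\cL+\gamma\cF$ with $\gamma\Lambda<1$, and put $\nu=(1-\gamma\Lambda)\mu$. Our main theorem shows that the output $\w$ after $T$ rounds satisfies, for every model $\bu$,
\begin{align*}
\E\,\cH(\w)\le{}&\cH(\bu)+\min\Big\{2\beta\|\bu-\ba\|,\frac{2\beta^2}{(1-\xi)\nu}\Big\}\\
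&+O\Big(e^{-\frac T8\sqrt{\xi\nu/\rho}}+\frac{\sigma^2}{\xi\nu T}\Big).
\end{align*}
Here $\beta$ is the combined bias of the synthetic data and the aggregation rule, $\sigma^2$ bounds the mean squared error of the aggregate, and $\xi\in(0,\frac12]$ is arbitrary. For $\bu=\ba$ the bias term is zero, so calibration does no harm.

The paper establishes the following.
\begin{itemize}
\item In the setting of~\cite{yu}, \alg can converge linearly, rather than at rate $O(1/T)$, while its output is strictly fairer than the minimizer of $\cL$. At accuracy $O(1/T)$ it gains $\Theta(T^{-1/2})$ in fairness, the largest possible order. The gain of \equ can be negative.
\item The rate above is optimal, and so are both constants~$2$ among methods that do no harm. A variant covers nonsmooth losses whose kinks are displaced by the synthetic data.
\item For arbitrary $\gamma$, the best approximation factor on the excess training loss is exactly $\min\{\kappa,\max\{1,\gamma\Lambda\}\}$, unless exponentially many rounds are used. Nearly the same barrier holds for all protocols, including client-side ones.
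\end{itemize}

\section{Preliminaries and Related Work}

\subsection{Federated Learning (FL)}

Client $i\in\{1,\dots,n\}$ has a loss $\cL_i:\mathbb R^d\to\mathbb R$, and the global loss is the weighted average $\cL=\sum_i\alpha_i\cL_i$. Its minimizer is $\w^*$ and its minimum is $\cL^*$. In one \emph{round} the server broadcasts a model $\bv$ and the clients return gradients at $\bv$, possibly computed on mini-batches. An aggregation rule combines them into a vector $\GAR(\bv)$. FedAvg is the weighted mean. Norms are Euclidean unless marked otherwise, and $x_+=\max\{x,0\}$.

\subsection{Fairness Metrics}\label{sec:metrics}

Let $l_z(\w)$ be the loss on a sample $z$ of the pooled data $\cD$. Each fairness loss in~\cite{yu} has the form
\begin{equation}\label{eq:form}
\cF(\w)=\sum_{i=1}^{q}\Big|\sum_{z\in\cD}M_{iz}\,l_z(\w)\Big|.
\end{equation}
Thus $\cF=\max_jc_j$, where $j$ ranges over $\{\pm1\}^q$ and $c_j=\sum_{i,z}j_iM_{iz}l_z$. Suppose that every $l_z$ is convex and that $\cL$ is their mean plus a convex regularizer. If
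\[
\Lambda\ge|\cD|\max_z\sum_i|M_{iz}|,
\]
then every $l_z$ has a nonnegative coefficient in $c_j+\Lambda\cL$. Hence each $c_j+\Lambda\cL$ is convex, and so is $\cF+\Lambda\cL$. This is the familiar convexity of mean--deviation risk measures~\cite{ogryczak,williamson}.

Let $G$ be the set of groups. Let $p_{\min}$ be the smallest fraction of $\cD$ in a cell (a group, or a group--label pair) that the loss uses. Counting coefficients gives the following values, none of which depends on $\kappa$ or $d$.

\para{1) Equalized odds and demographic parity}These compare the average losses of cells over ordered pairs of groups, and $\Lambda=2(|G|-1)/p_{\min}$ suffices.

\para{2) Calibration}This compares the positive samples of each group with all positive samples, and $\Lambda=2/p_{\min}$ suffices.

\para{3) Consistency}This compares each sample with its $k$ nearest neighbors. If no sample is a neighbor of more than $k'$ samples, $\Lambda=1+k'/k$ suffices.

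\subsection{Bias Mitigation in FL}

The closest work is \equ~\cite{yu}, from which we take the model and the idea of a calibrated update. Its iteration is
\begin{equation}\label{eq:equfl}
\w^{t+1}=\w^t-\eta_t\big(\GAR(\w^t)+\gamma_t\nabla\Fs(\w^t)\big),
\end{equation}
analyzed with $\eta_t=\varpi/(t+\varsigma)$ and $\gamma_t=1/(t+\varsigma)$. Erraji et al.~\cite{erraji} equalize loss gaps with the clients' help and prove an $O(T^{-1/2})$ stationarity bound. Ebrahimi et al.~\cite{ebrahimi} use a second objective to select among the minimizers of $\cL$, which leaves no freedom when $\cL$ is strongly convex.

\subsection{Accelerated and Inexact Optimization}

The strongest earlier bounds that apply here come from general optimization. If $\cF$ is convex and known exactly, the optimal rate for $\cL+\gamma\cF$ is known~\cite{ghadimi}. Kovalev et al.~\cite{kovalev} accelerate smooth, strongly convex sums with one nonconvex summand. Errors in the gradient need not accumulate under acceleration~\cite{daspremont}, while errors in the function model generally do~\cite{devolder}. For smooth objectives with gradient bias $\beta$, Gaucher et al.~\cite{gaucher} reach error $O(\beta^2/\mu)$ at the accelerated rate. They also allow small relative errors, which we do not study. The proxy method of Woodworth et al.~\cite{woodworth} needs stochastic gradients of the true objective, which our server lacks for $\cF$.

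We therefore do not claim the accelerated rate or the order $\beta^2/\nu$ as new. To our knowledge, the new parts are the comparator-dependent bound with optimal constants, its extension to nonsmooth, nonconvex proxies, and the exact approximation factor. Table~\ref{tab:cmp} summarizes the comparison. Our lower bounds are related in spirit to those for mixed-integer convex optimization~\cite{basu}.

\begin{table}[t]
\centering\scriptsize
\caption{Properties established by each analysis. ``Safe'' means that bias cannot make the output worse than a given baseline, up to a vanishing error.}\label{tab:cmp}
\begin{tabular}{|l|c|c|c|c|}\hline
Method&Accelerated&\makecell{Nonsmooth and\\nonconvex $\cF$}&\makecell{Allows\\bias}&Safe\\\hline
\equ~\cite{yu}&\no&\no&\yes&\no\\\hline
Ghadimi--Lan~\cite{ghadimi}&\yes&\no&\no&--\\\hline
Kovalev et al.~\cite{kovalev}&\yes&\no&\no&--\\\hline
Gaucher et al.~\cite{gaucher}&\yes&\no&\yes&\no\\\hline
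\alg&\yes&\yes&\yes&\yes\\\hline
\end{tabular}
\end{table}

\section{Our Method}

\subsection{Overview}

Training begins without calibration and produces the anchor $\ba$. The server then holds $\ba$ and $\Fs$, and we condition on both. As in the analysis of~\cite{yu}, the origin of the synthetic data plays no role.

The calibrated phase has $T$ rounds, where $T$ is a multiple of~$4$. It consists of $K=T/2$ iterations with two broadcasts each. For a weight $\gamma>0$ with $\gamma\Lambda<1$ and a parameter $\xi\in(0,\frac12]$, set
\begin{gather}
\nu=(1-\gamma\Lambda)\mu,\qquad m=\xi\nu,\notag\\
\frac1{\tau_k}=2\sqrt{\rho/m}+\tfrac12\big(k-\tfrac T4\big)_+ .\label{eq:tau}
\end{gather}
We write $\g(\bv)=\GAR(\bv)-\nu(\bv-\ba)$.

\subsection{Generation of Calibrated Update}

The server keeps a model $\w^k$, an auxiliary point $\z^k$ and a residual $\br^k$, starting from $\w^0=\z^0=\ba$ and $\br^0=\mathbf 0$. In iteration $k$, let
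\[
W_k(\z)=(1-\tau_k)\w^{k-1}+\tau_k\z .
\]
The server broadcasts $\x^k=W_k(\z^{k-1})$. It then takes for $\z^k$ any local minimizer, chosen measurably, of
\begin{align}
\Phi_k(\z)={}&\gamma\Fs(W_k(\z))+\ip{\tau_k\g(\x^k)+(1-\tau_k)\br^{k-1}}{\z}\notag\\
&+\tau_k\Big(\frac\nu2\|\z-\ba\|^2+s_k\|\z-\ba\|\Big)\notag\\
&+\frac{(1-\tau_k)m}{2}\|\z-\z^{k-1}\|^2.\label{eq:sub}
\end{align}
The weights $s_k\ge0$ are specified in the theorems. Finally, it broadcasts $\w^k=W_k(\z^k)$ and stores
\begin{equation}\label{eq:res}
\br^k=\tau_k\big(\g(\w^k)-\g(\x^k)\big).
\end{equation}
The output is $\w^K$. Algorithm~\ref{alg} in the Appendix lists the steps.

The residual compensates for the nonconvexity of the fairness loss. The term $s_k\|\z-\ba\|$ provides safety. Bias enters the analysis through $\|\bu-\z^k\|\le\|\bu-\ba\|+\|\z^k-\ba\|$, and the penalty cancels the second summand.

The three-sequence form is standard for accelerated methods~\cite{nesterov,tseng}. The residual adapts the reflection of Malitsky and Tam~\cite{malitsky}, and the two-phase schedule follows Stich~\cite{stich}. Optimizing the worst-case gain over a baseline is an idea from safe policy improvement~\cite{petrik}. Cancelling bias with a regularizer is used in online learning~\cite{zhang}.

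\section{Theoretical Performance Analysis}

Put $\cH=\cL+\gamma\cF$. We use the following assumptions.

\begin{assumption}\label{a:loss}
$\cL$ is $\mu$-strongly convex and $\rho$-smooth.
\end{assumption}

\begin{assumption}\label{a:gar}
In each round, conditionally on the past, the error $\be=\GAR(\bv)-\nabla\cL(\bv)$ satisfies $\|\E\,\be\|\le\zeta$ and $\E\|\be\|^2\le\sigma^2$, where $\zeta\le\sigma$.
\end{assumption}

\begin{assumption}\label{a:cvx}
$\cF:\mathbb R^d\to\mathbb R$ is such that $\cF+\Lambda\cL$ is convex.
\end{assumption}

\begin{assumption}\label{a:syn}
$\Fs-\cF$ is $\epsilon$-Lipschitz.
\end{assumption}

The setting in which~\cite{yu} proves both of its theorems satisfies these assumptions with $\zeta=\sigma=\Lambda=0$. When $\gamma\Lambda<1$, the function $\cH=\gamma(\cF+\Lambda\cL)+(1-\gamma\Lambda)\cL$ is $\nu$-strongly convex. Define $\beta=\gamma\epsilon+\zeta$, $\Delta=\cH(\ba)-\min\cH$, and
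\[
\cE_T=2\Delta\exp\Big(-\frac T8\sqrt{\frac{\xi\nu}{\rho}}\Big)+\frac{128\,\sigma^2}{\xi\nu T}.
\]

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:loss}--\ref{a:syn} hold, let $\gamma\Lambda<1$, and set $s_k=\beta$. Then for every $\bu\in\mathbb R^d$,
\[
\E\,\cH(\w^K)\le\cH(\bu)+\min\Big\{2\beta\|\bu-\ba\|,\frac{2\beta^2}{(1-\xi)\nu}\Big\}+\cE_T .
\]
In particular, $\E\,\cH(\w^K)\le\cH(\ba)+\cE_T$.
\end{theorem}
\begin{proof}See Appendix~\ref{p:main}.\end{proof}

The next statement is the direct counterpart of Theorems~1 and~2 of~\cite{yu}.

\begin{corollary}\label{c:src}
Let Assumptions~\ref{a:loss} and~\ref{a:syn} hold, let $\cF$ and $\Fs$ be convex and $\rho$-smooth, and let the aggregates be exact. Put $\psi=\|\nabla\Fs(\w^*)\|$. Obtain $\ba$ from $T$ rounds of Nesterov's method, and run \alg with $\Lambda=0$, $\xi=\frac12$, $\gamma\in(0,1]$ and $s_k=\gamma\epsilon$. Then
\begin{align*}
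\cL(\w^K)-\cL^*&\le\frac{2\gamma^2\|\nabla\cF(\w^*)\|^2}{\mu}+Ce^{-T/(12\sqrt\kappa)},\\
\cF(\w^K)-\cF(\w^*)&\le-\frac{\gamma(\psi-\epsilon)_+^2}{4\rho}+\frac C\gamma e^{-T/(12\sqrt\kappa)},
\end{align*}
where $C$ depends on neither $T$ nor $\gamma$.
\end{corollary}
\begin{proof}See Appendix~\ref{p:src}.\end{proof}

Suppose that $\psi>\epsilon$, as in~\cite{yu}. With $\gamma=e^{-T/(36\sqrt\kappa)}$, the training loss converges linearly and $\cF(\w^K)<\cF(\w^*)$ for all large $T$. With $\gamma=T^{-1/2}$, the excess loss is $O(1/T)$ and the fairness gain is $\Omega(T^{-1/2})$. No model of that accuracy gains more in order, since it lies within $O(T^{-1/2})$ of $\w^*$.

For nonsmooth losses, Assumption~\ref{a:syn} with a small $\epsilon$ essentially forces the kinks of $\cF$ and $\Fs$ to coincide. The following alternative lets them differ.

\begin{assumption}\label{a:pieces}
$\cF=\max_jc_j$ and $\Fs=\max_j\hat c_j$ over one finite index set. For each $j$, the function $c_j+\Lambda\cL$ is convex, $\hat c_j-c_j$ is $\epsilon$-Lipschitz, and $|\hat c_j(\ba)-c_j(\ba)|\le\omega$.
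\end{assumption}

Consider equalized odds, demographic parity or calibration as in Section~\ref{sec:metrics}. Suppose that in each cell the synthetic and true average losses differ by an $\epsilon_0$-Lipschitz function of size at most $\omega_0$ at $\ba$. Then Assumption~\ref{a:pieces} holds with $\epsilon=2q\epsilon_0$ and $\omega=2q\omega_0$, where $q$ is the number of terms in~\eqref{eq:form}.

\begin{theorem}\label{t:pieces}
Let Assumptions~\ref{a:loss}, \ref{a:gar} and~\ref{a:pieces} hold, let $\gamma\Lambda<1$, and set $s_k=\zeta+\gamma\epsilon\,(3+2\sum_{i=k}^K\tau_i)$. Then for every $\bu$,
\[
\E\,\cH(\w^K)\le\cH(\bu)+(6\gamma\epsilon+2\zeta)\|\bu-\ba\|+2\gamma\omega+\cE_T .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{p:pieces}.\end{proof}

Despite the acceleration, neither $\epsilon$ nor $\omega$ is multiplied by a power of $\kappa$ or $T$.

We now drop the restriction $\gamma\Lambda<1$. For $A\ge1$, call an output $\w$ \emph{$(A,\delta)$-competitive} if, for all $\bu$,
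\begin{align*}
\E\big[\cL(\w)-\cL^*+\gamma\cF(\w)\big]\le{}&A(\cL(\bu)-\cL^*)+\gamma\cF(\bu)\\
&+2\gamma\epsilon\|\bu-\ba\|+\delta .
\end{align*}

\begin{theorem}\label{t:all}
Let Assumptions~\ref{a:loss}, \ref{a:gar} and~\ref{a:syn} hold with $\zeta=0$, and let $\gamma>0$ and $A\ge1$.
\begin{enumerate}
\item[(i)] If Assumption~\ref{a:cvx} holds and $A>\gamma\Lambda$, then \alg with weight $\gamma/A$ is $(A,A\cE_T)$-competitive. Here $s_k$ and $\cE_T$ are those of Theorem~\ref{t:main} for that weight.
\item[(ii)] If $A>\kappa$ and $\Fs$ is lower semicontinuous and bounded below, then any minimizer of
\[
\tfrac12\sqrt{A\mu\rho}\,\|\bv-\ba\|^2+\gamma\Fs(\bv)+\gamma\epsilon\|\bv-\ba\|
\]
is $(A,\delta)$-competitive with $\delta=\frac{A\mu\|\ba-\w^*\|^2}{\sqrt{A/\kappa}-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{p:all}.\end{proof}

With exact gradients and an anchor trained by Nesterov's method, every factor above
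\[
A^*=\min\{\kappa,\max\{1,\gamma\Lambda\}\}
\]
is therefore reached with a slack $\delta$ that decays exponentially in the number of rounds, at a rate independent of $d$. The last two theorems show that Theorems~\ref{t:main} and~\ref{t:all} are sharp.

\begin{theorem}\label{t:safe}
Let $\gamma\Lambda<1$. There are two instances with $d=1$ and anchor $0$ that satisfy Assumptions~\ref{a:loss}--\ref{a:syn} and have the following property. If a server sees only $\Fs$ and the aggregates, and its output satisfies $\E\,\cH(w)\le\cH(0)+\delta$ on the first instance, then on the second, for every $u\ge0$,
\[
\E\,\cH(w)-\cH(u)\ge2\beta u-\frac\nu2u^2-2\beta\sqrt{2\delta/\nu}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{p:safe}.\end{proof}

\begin{theorem}\label{t:hard}
Fix $\gamma,\Lambda,\kappa$ and $A\ge1$. Consider $n$ equally weighted clients with $1$-strongly convex, $\kappa$-smooth losses, and let $\epsilon=\zeta=\sigma=0$ and $\ba=\w^*=\mathbf 0$. In each case below there are $\delta,c>0$ such that, for all large $d$, the claim holds for a fixed smooth $\cF\ge0$ that satisfies Assumption~\ref{a:cvx} and is known to all parties.
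\begin{enumerate}
\item[(i)] If $A<\min\{\gamma\Lambda,\kappa\}$, every randomized server that is $(A,\delta)$-competitive on all such instances needs $e^{cd}$ rounds, even if the clients also report loss values.
\item[(ii)] If $n\ge2$ and $A<\min\{\gamma\Lambda,\kappa_n\}$, where $\kappa_n=\kappa-(\kappa-1)/n$, every randomized communication protocol with that guarantee needs $e^{cd}$ bits.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{p:hard}.\end{proof}

\begin{remark}
Let $\delta\to0$ in Theorem~\ref{t:safe}. Small $u$ shows that a safe method cannot lower the coefficient $2\beta$, and $u=2\beta/\nu$ shows that it cannot lower the floor $2\beta^2/\nu$.

For fixed $\xi$ and $\kappa\ge2$, the term $\cE_T$ is also optimal in high dimension, up to constants in the number of rounds. Indeed, for $\cF=\Fs=-\frac{\Lambda\mu}2\|\cdot\|^2$, the function $\cH$ is an arbitrary $\nu$-strongly convex, $(\rho-\gamma\Lambda\mu)$-smooth function. Minimizing such functions to a small error $\delta$ takes $\Omega(\sqrt{\rho/\nu}\log(\Delta/\delta)+\sigma^2/(\nu\delta))$ gradient queries~\cite{nemirovski,nesterov}.

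Finally, for $\Lambda=4$ the loss in Theorem~\ref{t:hard} is the demographic parity loss of two equal groups with convex group losses. For that class, the threshold $\gamma=1/4$ given by Section~\ref{sec:metrics} is exact.
\end{remark}

\section{A Worked Example}

A gain in every step does not imply a gain at the end. Let $d=2$, and let all clients have the loss $\cL(\w)=\frac12(w_1^2+\frac{101}2w_2^2)$. Put
\[
\Fs(\w)=\tfrac12\|\w+(1,10)\|^2,\quad \cF(\w)=\tfrac12\|\w+(-2,10)\|^2 .
\]
Start at $\w^1=\w^*=\mathbf 0$, where FedAvg stays forever. We read the bounded-gradient assumption of~\cite{yu} along the iterates, because no strongly convex function satisfies it on all of $\mathbb R^d$.

\begin{proposition}\label{p:ex}
For $\varpi=2$ and all large $\varsigma$, this instance meets the hypotheses of Theorems~1 and~2 of~\cite{yu} with $\epsilon=4$ and $\psi=9$. Yet the iterates~\eqref{eq:equfl} satisfy
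\[
\cF(\w^t)=\cF(\w^*)+\frac{2+o(1)}{t}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{p:example}.\end{proof}

So in all late rounds \equ is both less accurate and less fair than FedAvg. The reason is that the clients undo the helpful part of each correction much faster than the harmful part. On the same instance, Corollary~\ref{c:src} gives \alg a strictly positive gain.

\section{Discussion and Limitations}

\para{Computation at the server}Our bounds count communication. Problem~\eqref{eq:sub} is convex whenever $\gamma\Fs+2\rho\|\cdot\|^2$ is convex, and otherwise a local minimizer suffices. Theorem~\ref{t:all}(ii) needs a global minimizer, which may be expensive to find.

\para{Quality of the synthetic data}The server needs upper bounds on $\epsilon$, $\zeta$ and $\Lambda$. Overestimating $\epsilon$ or $\zeta$ preserves safety but reduces the guaranteed gain. We do not prove that any particular way of generating synthetic data makes $\epsilon$ small.

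\para{Scope}Like those of~\cite{yu}, our guarantees concern a strongly convex training loss and fairness losses rather than thresholded metrics. They bound the output, not each individual step. We report no experiments.

\para{Remaining gaps}We do not know whether the constant $6$ in Theorem~\ref{t:pieces} is optimal. For unrestricted protocols, Theorem~\ref{t:hard}(ii) matches $A^*$ when $\gamma\Lambda\le\kappa_n$, and otherwise matches it up to a factor $1-1/n$.

\section{Conclusion}

Server-side calibration can reach the best trade-off between training loss and true fairness loss at the optimal rate, up to an unavoidable bias term, without falling behind the uncalibrated model. When the fairness weight is too large for this, the server still attains the best factor available in subexponentially many rounds.

\onecolumn
\appendix

\begin{algorithm}[H]
\caption{\alg.}\label{alg}
\begin{algorithmic}[1]
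\Require Anchor $\ba$, synthetic loss $\Fs$, rounds $T$, parameters $\gamma,\Lambda,\mu,\rho,\xi$ and $(s_k)$.
\State Set $\w^0=\z^0=\ba$ and $\br^0=\mathbf 0$.
\For{$k=1,\dots,K=T/2$}
\State Broadcast $\x^k=(1-\tau_k)\w^{k-1}+\tau_k\z^{k-1}$ and form $\g(\x^k)$.
\State Let $\z^k$ be a local minimizer of~\eqref{eq:sub}.
\State Broadcast $\w^k=(1-\tau_k)\w^{k-1}+\tau_k\z^k$, form $\g(\w^k)$, and compute $\br^k$ by~\eqref{eq:res}.
\EndFor
\State \Return $\w^K$.
\end{algorithmic}
\end{algorithm}

In the proofs of the upper bounds we translate coordinates so that $\ba=\mathbf 0$. We write $\Hs=\cL+\gamma\Fs$ and
\[
\pi_0=\prod_{i=1}^K(1-\tau_i),\qquad \pi_k=\tau_k\prod_{i=k+1}^K(1-\tau_i)\quad(1\le k\le K),\qquad\text{so that}\quad\sum_{k=0}^K\pi_k=1 .
\]
Unless indicated otherwise, sums over $k$ run from $1$ to $K$. Lemmas~\ref{l:init}--\ref{l:master} are proved in Appendix~\ref{p:lemmas}.

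\subsection{Proof of Theorem~\ref{t:main}}\label{p:main}

Apply Lemma~\ref{l:master} with the single piece $c=\cF$, with $D=\Fs-\cF$ and $\epsilon'=\epsilon$. The last sum in~\eqref{eq:master} telescopes to $D(\w^K)-\pi_0D(\mathbf 0)$. Since $\Hs-\gamma D=\cH$ and $s_k=\beta$, we obtain
\[
\cH(\w^K)-\cH(\bu)\le\pi_0\Big(\cH(\mathbf 0)-\cH(\bu)+\frac m2\|\bu\|^2\Big)+R
+\sum_k\pi_k\Big[\beta\big(\|\bu\|-\|\z^k\|+\|\bu-\z^k\|\big)-\frac{\nu-m}2\|\bu-\z^k\|^2\Big].
\]
By Lemmas~\ref{l:init}--\ref{l:master}, the first two terms on the right have total expectation at most $\cE_T$. The triangle inequality gives
\[
\|\bu\|-\|\z^k\|+\|\bu-\z^k\|\le2\min\{\|\bu\|,\|\bu-\z^k\|\}.
\]
Each square bracket is therefore at most $2\beta\|\bu\|$. It is also at most
\[
\max_{x\ge0}\Big(2\beta x-\frac{\nu-m}2x^2\Big)=\frac{2\beta^2}{(1-\xi)\nu}.
\]
Since $\sum_k\pi_k\le1$, the theorem follows.\qed

\subsection{Proof of Corollary~\ref{c:src}}\label{p:src}

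From a starting point $\w_{\rm init}$, Nesterov's method gives $\cL(\ba)-\cL^*\le\rho\|\w_{\rm init}-\w^*\|^2e^{-T/\sqrt\kappa}$~\cite[Section~2.2]{nesterov}. Hence $\|\ba-\w^*\|=O(e^{-T/(2\sqrt\kappa)})$. All implied constants in this proof are independent of $T$ and $\gamma$. By strong convexity,
\[
\Delta\le\frac{\|\nabla\cH(\ba)\|^2}{2\mu}=O(1),\qquad\Delta_{\rm syn}:=\Hs(\ba)-\min\Hs\le\frac{\|\nabla\Hs(\ba)\|^2}{2\mu}=O(1).
\]
Put $\varrho=e^{-T/(12\sqrt\kappa)}$. Since $m=\mu/2$ and $8\sqrt2<12$, we have $\pi_0\le\varrho$ and $\cE_T=O(\varrho)$.

\para{Accuracy}Let $x=\cL(\w^K)-\cL^*$ and $g=\|\nabla\cF(\w^*)\|$. Theorem~\ref{t:main} with $\bu=\w^*$, the convexity of $\cF$ and the bound $\|\w^K-\w^*\|\le\sqrt{2x/\mu}$ give
\[
x\le\gamma\big(\cF(\w^*)-\cF(\w^K)\big)+O(\varrho)\le\gamma g\sqrt{2x/\mu}+O(\varrho)\le\frac x2+\frac{\gamma^2g^2}\mu+O(\varrho).
\]
This is the first claim.

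\para{Fairness}Since $\Fs$ is convex, Lemma~\ref{l:master} also applies to the same run with the single piece $c=\Fs$, with $D=0$ and $\epsilon'=0$. Here $R=0$. As $\w^K=\sum_k\pi_k\z^k$, we have $\sum_k\pi_k\|\z^k\|\ge\|\w^K\|$. Together with Lemma~\ref{l:init}, this gives
\[
\Hs(\w^K)+\gamma\epsilon\|\w^K-\ba\|\le\Hs(\bu)+\gamma\epsilon\|\bu-\ba\|+2\pi_0\Delta_{\rm syn}.
\]
Replacing $\ba$ by $\w^*$ on both sides costs $O(\varrho)$. By Assumption~\ref{a:syn},
\[
\cH(\w^K)-\cH(\w^*)\le\Hs(\w^K)-\Hs(\w^*)+\gamma\epsilon\|\w^K-\w^*\|\le\Hs(\bu)-\Hs(\w^*)+\gamma\epsilon\|\bu-\w^*\|+O(\varrho).
\]
If $\psi\le\epsilon$, take $\bu=\w^*$. Otherwise take $\bu=\w^*-t\nabla\Fs(\w^*)/\psi$ with $t=\gamma(\psi-\epsilon)/(2\rho)$. Because $\Hs$ is $2\rho$-smooth, the right side is then at most
\[
-\gamma(\psi-\epsilon)t+\rho t^2+O(\varrho)=-\frac{\gamma^2(\psi-\epsilon)^2}{4\rho}+O(\varrho).
\]
The left side is at least $\gamma(\cF(\w^K)-\cF(\w^*))$. Dividing by $\gamma$ completes the proof.\qed

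\subsection{Proof of Theorem~\ref{t:pieces}}\label{p:pieces}

Apply Lemma~\ref{l:master} with $D_j=\hat c_j-c_j$ and $\epsilon'=\epsilon$, so that $h=\cH(\bu)$. For all $j$ and $\bv$ we have $|D_j(\bv)|\le\omega+\epsilon\|\bv\|$. Hence
\[
\cH(\w^K)\le\Hs(\w^K)+\gamma(\omega+\epsilon\|\w^K\|),\qquad\Hs(\mathbf 0)\le\cH(\mathbf 0)+\gamma\omega .
\]
The identity $(1-\tau_k)(\w^k-\w^{k-1})=\tau_k(\z^k-\w^k)$ gives, for every $j$,
\[
D_j(\w^k)-(1-\tau_k)D_j(\w^{k-1})\le\tau_kD_j(\w^k)+\epsilon\tau_k\|\z^k-\w^k\|\le\tau_k\big(\omega+2\epsilon\|\w^k\|+\epsilon\|\z^k\|\big).
\]
Insert these bounds in~\eqref{eq:master}, drop the negative quadratic term, and use $\|\bu-\z^k\|\le\|\bu\|+\|\z^k\|$. The result is
\begin{align}
\cH(\w^K)-\cH(\bu)\le{}&\pi_0\Big(\cH(\mathbf 0)-\cH(\bu)+\frac m2\|\bu\|^2\Big)+R+2\gamma\omega+\sum_k\pi_k(s_k+\gamma\epsilon+\zeta)\|\bu\|\notag\\
&+\gamma\epsilon\|\w^K\|+2\gamma\epsilon\sum_k\pi_k\|\w^k\|+\sum_k\pi_k(2\gamma\epsilon+\zeta-s_k)\|\z^k\|.\label{eq:pieces}
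\end{align}

Next, $\w^k=\sum_{i=1}^k\lambda_{ki}\z^i$ with $\lambda_{ki}=\tau_i\prod_{l=i+1}^k(1-\tau_l)$. These coefficients satisfy $\sum_i\lambda_{ki}\le1$, $\lambda_{Ki}=\pi_i$ and $\pi_k\lambda_{ki}=\tau_k\pi_i$. With $S_i=\sum_{k=i}^K\tau_k$, it follows that
\[
\|\w^K\|\le\sum_{i=1}^K\pi_i\|\z^i\|,\qquad\sum_k\pi_k\|\w^k\|\le\sum_{i=1}^K\pi_iS_i\|\z^i\|,\qquad\sum_{i=1}^K\pi_iS_i=\sum_k\pi_k\sum_{i=1}^k\lambda_{ki}\le1 .
\]
Recall that $s_k=\zeta+\gamma\epsilon(3+2S_k)$. By the first two inequalities, the second line of~\eqref{eq:pieces} is nonpositive. By the third, the last sum in the first line is at most $(6\gamma\epsilon+2\zeta)\|\bu\|$. As before, the first two terms have total expectation at most $\cE_T$.\qed

\subsection{Proof of Theorem~\ref{t:all}}\label{p:all}

Write $f=\cL-\cL^*\ge0$. For (i), apply Theorem~\ref{t:main} with weight $\gamma/A$ and multiply by $A$:
\[
\E\big[Af(\w^K)+\gamma\cF(\w^K)\big]\le Af(\bu)+\gamma\cF(\bu)+2\gamma\epsilon\|\bu\|+A\cE_T .
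\]
Since $f\le Af$, the claim follows.

For (ii), let $M=\sqrt{A\mu\rho}$ and $1+\chi=\sqrt{A/\kappa}=M/\rho=A\mu/M$. A minimizer $\w$ exists because the objective is lower semicontinuous and coercive. Assumption~\ref{a:loss} and Young's inequality give
\[
f(\w)\le\frac\rho2\|\w-\w^*\|^2\le\frac M2\|\w\|^2+\frac\rho2\Big(1+\frac1\chi\Big)\|\w^*\|^2,\qquad
\frac M2\|\bu\|^2\le Af(\bu)+\frac M2\Big(1+\frac1\chi\Big)\|\w^*\|^2 .
\]
Adding a constant to $\Fs$, we may assume that $\Fs(\mathbf 0)=\cF(\mathbf 0)$. Then $|\Fs(\bv)-\cF(\bv)|\le\epsilon\|\bv\|$ for all $\bv$, and the minimality of $\w$ gives
\[
\frac M2\|\w\|^2+\gamma\cF(\w)\le\frac M2\|\bu\|^2+\gamma\Fs(\bu)+\gamma\epsilon\|\bu\|\le\frac M2\|\bu\|^2+\gamma\cF(\bu)+2\gamma\epsilon\|\bu\| .
\]
Combine the two displays and use $\frac{\rho+M}2(1+\frac1\chi)\le M(1+\chi)/\chi=A\mu/\chi$.\qed

\subsection{Proof of Theorem~\ref{t:safe}}\label{p:safe}

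For $\iota\in\{0,1\}$, let
\[
\cL(v)=\frac\mu2v^2-2\iota\zeta v,\qquad\cF(v)=-\frac{\Lambda\mu}2v^2-2\iota\epsilon v,\qquad\GAR(v)=\mu v-\zeta,\qquad\Fs(v)=-\frac{\Lambda\mu}2v^2-\epsilon v .
\]
Both instances satisfy the assumptions. Neither $\GAR$ nor $\Fs$ depends on $\iota$, so the output $w$ has the same law in both. We have $\cH(v)=\frac\nu2v^2-2\iota\beta v$. The hypothesis for $\iota=0$ gives $\E\,w^2\le2\delta/\nu$. For $\iota=1$ it follows that $\E\,\cH(w)\ge-2\beta\sqrt{2\delta/\nu}$. Subtracting $\cH(u)$ gives the claim.\qed

\subsection{Proof of Theorem~\ref{t:hard}}\label{p:hard}

Let $\bar\kappa=\kappa$ in case (i) and $\bar\kappa=\kappa_n$ in case (ii). Put
\[
\theta=\tfrac12\big(\min\{\gamma\Lambda,\bar\kappa\}-A\big),\qquad B=A+\theta,\qquad\delta=\frac{\theta^2}{8\kappa},\qquad b=\frac\delta{6\kappa},\qquad\ell=d^{-1/2}.
\]
Then $B\le\gamma\Lambda$, $B+\theta\le\bar\kappa\le\kappa$ and $\delta\le\theta/8$. Let $\mathcal S=\{\pm\ell\}^d$, a set of unit vectors.

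\para{The fairness loss}Define
\[
\cF(\w)=\frac B\gamma\sum_{i=1}^d\phi(w_i),\qquad
\phi(x)=\begin{cases}\ell^2-x^2/2,&|x|\le\ell,\\ \frac12(2\ell-|x|)_+^2,&|x|>\ell.\end{cases}
\]
The derivative $\phi'$ is $1$-Lipschitz, so $\cF$ is $\Lambda$-smooth. Thus $\cF+\Lambda\cL$ is convex for every $1$-strongly convex $\cL$. Let $\y=\y(\w)$ be the projection of $\w$ onto the cube $[-2\ell,2\ell]^d$. Since $\phi(w_i)=\phi(y_i)\ge\ell^2-y_i^2/2$, we have
\begin{equation}\label{eq:F}
0\le\gamma\cF\le B=\gamma\cF(\mathbf 0),\qquad\gamma\cF(\w)\ge B-\frac B2\|\y\|^2,\qquad\gamma\cF(\bs)=\frac B2\quad(\bs\in\mathcal S).
\end{equation}
If $\Lambda=4$, the functions $c_\pm=\cL\pm\cF/4$ are convex, their mean is $\cL$, and $\cF=2|c_+-c_-|$. This is the demographic parity form mentioned in the Remark.

\para{The client losses}Let $Q_\emptyset=\{\bq:\|\bq\|_1\le b\sqrt d\}$. For $X\subseteq\mathcal S$, put
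\[
Q_X=\operatorname{conv}(Q_\emptyset\cup X),\qquad\cL_X(\w)=\frac12\|\w\|^2+\frac{\kappa-1}2\operatorname{dist}(\w,Q_X)^2 .
\]
Half the squared distance to a closed convex set is convex and $1$-smooth, and its gradient at $\w$ is $\w$ minus the projection of $\w$. So $\cL_X$ is $1$-strongly convex and $\kappa$-smooth, with minimum $0$ at $\mathbf 0$. Client $i$ receives $\cL_{X_i}$ for some set $X_i$. If some $\bs$ lies in every $X_i$, then $\cL(\bs)=\frac12$, and
\begin{equation}\label{eq:good}
A\cL(\bs)+\gamma\cF(\bs)=B-\theta/2 .
\end{equation}

For any $\w$, write its projection onto $Q_{X_i}$ as $\bp_i+\bq_i$, with $\bp_i\in\operatorname{conv}(\{\mathbf 0\}\cup X_i)$ and $\bq_i\in Q_\emptyset$. The point $\bp_i$ lies in the cube, so $\ip{\y-\bp_i}{\w-\y}\ge0$. Also $\ip{\y-\bp_i}{\bq_i}\le3\ell\cdot b\sqrt d=3b$. Therefore
\begin{equation}\label{eq:dist}
\operatorname{dist}(\w,Q_{X_i})^2\ge\|\y-\bp_i\|^2+2\ip{\y-\bp_i}{\w-\y-\bq_i}\ge\|\y-\bp_i\|^2-6b .
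\end{equation}

\para{Proof of (i)}For the empty set, \eqref{eq:dist} gives $\cL_\emptyset(\w)\ge\frac\kappa2\|\y\|^2-\delta$. By~\eqref{eq:F} and $B\le\kappa$,
\begin{equation}\label{eq:null}
\cL_\emptyset(\w)+\gamma\cF(\w)\ge B-\delta\qquad\text{for all }\w .
\end{equation}
Now give every client the loss $\cL_{\{\bs\}}$, with $\bs$ uniform on $\mathcal S$. Fix a point $\bv$, let $\bq$ be its projection onto $Q_\emptyset$, and put $\br=\bv-\bq$. Then
\[
\ip{\br}{\bq}=\max_{\bq'\in Q_\emptyset}\ip{\br}{\bq'}=b\sqrt d\,\|\br\|_\infty\ge b\|\br\| .
\]
If $\ip{\br}{\bs}\le b\|\br\|$, then $\ip{\br}{\x-\bq}\le0$ for all $\x\in Q_{\{\bs\}}$. In that case $\bq$ is also the projection onto $Q_{\{\bs\}}$, so $\cL_{\{\bs\}}$ and $\cL_\emptyset$ have the same value and gradient at $\bv$. By Hoeffding's inequality, this fails with probability at most $e^{-b^2d/2}$.

Fix the random choices of a $T$-round server and run it on $\cL_\emptyset$. Its $T$ broadcasts and its output do not depend on $\bs$. Except with probability $\varrho=(T+1)e^{-b^2d/2}$, the two losses agree in value and gradient at all these points. On that event the run on $\cL_{\{\bs\}}$ is identical, and~\eqref{eq:null} applies to its output $\w$. Since all losses are nonnegative,
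\[
\E\big[\cL_{\{\bs\}}(\w)+\gamma\cF(\w)\big]\ge(1-\varrho)(B-\delta).
\]
Competitiveness and~\eqref{eq:good} bound the left side by $B-\theta/2+\delta$. Hence $\varrho\kappa\ge\theta/2-2\delta\ge\theta/4$, that is, $T+1\ge\frac\theta{4\kappa}e^{b^2d/2}$.

\para{Proof of (ii)}We use the following theorem of Bar-Yossef et al.~\cite{bjks}. Suppose that $n$ players hold subsets of an $N$-element set. The subsets are promised either to be pairwise disjoint, or to share one common element and be otherwise disjoint. Every randomized blackboard protocol that distinguishes the two cases with error at most $1/10$ communicates $\Omega(N/n^2)$ bits.

Let $\eta=\delta/(n\kappa)$ and $N=\lfloor e^{\eta^2d/4}\rfloor$. By Hoeffding's inequality and a union bound, $\mathcal S$ contains $N$ vectors whose pairwise inner products are at most $\eta$. Take them as the ground set, and let $X_i$ be the subset held by player $i$. The players simulate the competitive protocol on the losses $\cL_{X_i}$, with player~1 also acting as the server. For the output $\w$, let $Z=B-\gamma\cF(\w)\in[0,\kappa]$.

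If the sets have a common element, competitiveness, \eqref{eq:good} and $\cL\ge0$ give $\E Z\ge\theta/2-\delta\ge3\theta/8$.

If the sets are pairwise disjoint, then $\ip{\bp_i}{\bp_j}\le\eta$ for $i\ne j$, and
\[
\sum_i\|\y-\bp_i\|^2=(n-1)\|\y\|^2+\Big\|\y-\sum_i\bp_i\Big\|^2-\sum_{i\ne j}\ip{\bp_i}{\bp_j}\ge(n-1)\|\y\|^2-n^2\eta .
\]
With~\eqref{eq:dist}, this gives
\[
\cL(\w)\ge\frac{\kappa_n}2\|\y\|^2-\kappa\Big(\frac{n\eta}2+3b\Big)=\frac{\kappa_n}2\|\y\|^2-\delta .
\]
By~\eqref{eq:F}, $\cL(\w)+\gamma\cF(\w)\ge B+\frac\theta2\|\y\|^2-\delta$. Competitiveness with $\bu=\mathbf 0$ now gives $\E\|\y\|^2\le4\delta/\theta$. Hence $\E Z\le\frac B2\E\|\y\|^2\le2\kappa\delta/\theta=\theta/4$.

Averaging $Z$ over $O(\kappa^2/\theta^2)$ independent runs therefore distinguishes the cases with error at most $1/10$. So one run costs $\Omega(\theta^2N/(\kappa^2n^2))=e^{\Omega(d)}$ bits.\qed

\subsection{Proof of Proposition~\ref{p:ex}}\label{p:example}

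Here $\mu=1$, $\rho=101/2$ and $\|\nabla\Fs-\nabla\cF\|=3<\epsilon$. Put $(h_1,h_2)=(1,101/2)$, $(b_1,b_2)=(1,10)$ and $t'=t+\varsigma$. Iteration~\eqref{eq:equfl} reads
\[
w_i^{t+1}=\Big(1-\frac{2h_i}{t'}-\frac2{t'^2}\Big)w_i^t-\frac{2b_i}{t'^2}.
\]
For $\varsigma\ge102$ the factor in parentheses lies in $[0,1]$, so $\|\w^t\|\le2\sqrt{101}/\varsigma\le1$. Thus $\|\nabla\Fs(\w^t)\|\ge9$ and $\|\nabla\cL(\w^t)\|^2\le\rho^2$ for all $t$. Also $\varpi>1/\mu$. The only remaining hypothesis in~\cite{yu} is a lower bound on $\varsigma$ in terms of these constants.

Let $x_i^t=t'w_i^t+2b_i/(2h_i-1)$. Substituting in the recursion gives
\[
x_i^{t+1}=\Big(1-\frac{2h_i-1}{t'}+O(t'^{-2})\Big)x_i^t+O(t'^{-2}).
\]
Since $2h_i-1>0$, $\sum1/t'=\infty$ and $\sum t'^{-2}<\infty$, we get $x_i^t\to0$. Hence $t'\w^t\to-(2,1/5)$, and
\[
t'\big(\cF(\w^t)-\cF(\mathbf 0)\big)\longrightarrow-\ip{(-2,10)}{(2,1/5)}=2,
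\]
as claimed.\qed

\subsection{Useful Technical Lemmas}\label{p:lemmas}

\begin{lemma}\label{l:init}
If $J$ is $\nu$-strongly convex and $m\le\nu/2$, then $J(\mathbf 0)-J(\bu)+\frac m2\|\bu\|^2\le2(J(\mathbf 0)-\min J)$ for all $\bu$.
\end{lemma}
\begin{proof}
Let $\bv$ minimize $J$. Then $\frac m2\|\bu\|^2\le\frac\nu2\|\bu-\bv\|^2+\frac\nu2\|\bv\|^2\le J(\bu)+J(\mathbf 0)-2J(\bv)$.
\end{proof}

\begin{lemma}\label{l:weights}
The schedule~\eqref{eq:tau} satisfies $\tau_k\le\frac12$, $\rho\tau_k^2\le m/4$, $\pi_0\le\exp(-\frac T8\sqrt{m/\rho})$ and $\sum_k\pi_k\tau_k\le16/T$.
\end{lemma}
\begin{proof}
We have $\tau_k\le\frac12\sqrt{m/\rho}$, with equality for $k\le T/4$. This gives the first three claims. Let $N_0=0$ and $N_k=(1-\tau_k)N_{k-1}+\tau_k^2$, so that $N_K=\sum_k\pi_k\tau_k$. We show by induction that $N_k\le2\tau_k$, which is clear for $k=1$. From $1/\tau_k-1/\tau_{k-1}\le\frac12$ we get $\tau_{k-1}\le\tau_k/(1-\tau_k/2)$. Since $1-\tau_k\le(1-\tau_k/2)^2$,
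\[
N_k\le2\tau_k(1-\tau_k/2)+\tau_k^2=2\tau_k .
\]
Finally, $\tau_K\le8/T$.
\end{proof}

\begin{lemma}\label{l:master}
Let Assumptions~\ref{a:loss} and~\ref{a:gar} hold, with $\gamma\Lambda<1$, $\ba=\mathbf 0$ and deterministic $s_k\ge0$. Suppose that $\Fs=\max_j(c_j+D_j)$ over a finite index set, where each $c_j+\Lambda\cL$ is convex and each $D_j$ is $\epsilon'$-Lipschitz. Then every $\Phi_k$ has a minimizer. Fix $\bu$ and put $h=\cL(\bu)+\gamma\max_jc_j(\bu)$. There is a random variable $R$ with $\E R\le128\sigma^2/(mT)$, equal to $0$ if $\sigma=0$, such that on every sample path, for some indices $j_1,\dots,j_K$,
\begin{align}
\Hs(\w^K)-h\le{}&\pi_0\Big(\Hs(\mathbf 0)-h+\frac m2\|\bu\|^2\Big)+R\notag\\
&+\sum_k\pi_k\Big[s_k(\|\bu\|-\|\z^k\|)+(\gamma\epsilon'+\zeta)\|\bu-\z^k\|-\frac{\nu-m}2\|\bu-\z^k\|^2\Big]\notag\\
&+\gamma\sum_k\frac{\pi_k}{\tau_k}\Big[D_{j_k}(\w^k)-(1-\tau_k)D_{j_k}(\w^{k-1})\Big].\label{eq:master}
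\end{align}
\end{lemma}

\begin{proof}
Let $p=\cL-\frac\nu2\|\cdot\|^2$, which is convex and $\rho$-smooth. Each function
\[
q_j=p+\gamma c_j=\gamma(c_j+\Lambda\cL)+(1-\gamma\Lambda)\Big(\cL-\frac\mu2\|\cdot\|^2\Big)
\]
is convex, and $\gamma\Fs=\max_j(q_j+\gamma D_j)-p$. Hence $\Fs$ is continuous, $\Hs$ is bounded below, and $\gamma\Fs(\bv)\ge-\frac\rho2\|\bv\|^2-O(1+\|\bv\|)$. The explicit quadratic terms of $\Phi_k$ have total curvature at least $m$, while $\rho\tau_k^2\le m/4$. So $\Phi_k$ is coercive and has a minimizer.

Let $\be^k=\g(\w^k)-\nabla p(\w^k)$ and $\tilde\be^k=\g(\x^k)-\nabla p(\x^k)$ be the two aggregation errors of iteration $k$. Put $\bd^k=\bu-\z^k$, and abbreviate $\tau=\tau_k$.

\para{Step 1: local optimality}Let $\z_t=\z^k+t\bd^k$, so that
\[
W_k(\z_t)=\w^k+t\tau\bd^k=(1-t)\w^k+tW_k(\bu).
\]
The index set is finite, so one index $j=j_k$ attains the maximum defining $\Fs(W_k(\z_t))$ along a sequence $t\downarrow0$. By continuity it also attains the maximum at $\w^k$. Along this sequence, the convexity of $q_j$ and the Lipschitz bound on $D_j$ give
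\[
\frac{\gamma\Fs(W_k(\z_t))-\gamma\Fs(\w^k)}t\le(1-\tau)q_j(\w^{k-1})+\tau q_j(\bu)-q_j(\w^k)-\tau\ip{\nabla p(\w^k)}{\bd^k}+\tau\gamma\epsilon'\|\bd^k\|+o(1).
\]
For small $t$ we have $\Phi_k(\z_t)-\Phi_k(\z^k)\ge0$. Divide by $t$ and pass to the limit. We use $\|\z_t\|-\|\z^k\|\le t(\|\bu\|-\|\z^k\|)$ and the identity $\tau\g(\x^k)-\tau\nabla p(\w^k)=\tau\be^k-\br^k$, which follows from~\eqref{eq:res}. This yields
\begin{align}
q_j(\w^k)-(1-\tau)q_j(\w^{k-1})-\tau q_j(\bu)\le{}&\ip{\tau\be^k-\br^k+(1-\tau)\br^{k-1}}{\bd^k}+\tau\gamma\epsilon'\|\bd^k\|+\tau s_k(\|\bu\|-\|\z^k\|)\notag\\
&+\frac{\tau\nu}2\big(\|\bu\|^2-\|\z^k\|^2-\|\bd^k\|^2\big)\notag\\
&+\frac{(1-\tau)m}2\big(\|\bd^{k-1}\|^2-\|\bd^k\|^2-\|\z^k-\z^{k-1}\|^2\big).\label{eq:local}
\end{align}

\para{Step 2: a potential}Let $P=p+\gamma\Fs$. Let $Y_0=0$ and $Y_k=(1-\tau)Y_{k-1}+\frac{\tau\nu}2\|\z^k\|^2$. By convexity, $Y_k\ge\frac\nu2\|\w^k\|^2$. Define
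\[
V_k=P(\w^k)+Y_k-h+\frac m2\|\bd^k\|^2+\ip{\br^k}{\bd^k}+\frac{\|\br^k\|^2}m .
\]
Then
\begin{equation}\label{eq:V}
V_0=\Hs(\mathbf 0)-h+\frac m2\|\bu\|^2,\qquad V_k\ge\Hs(\w^k)-h+\frac m4\|\bd^k\|^2 .
\end{equation}
For the index $j$ of Step~1,
\[
P(\w^k)=q_j(\w^k)+\gamma D_j(\w^k),\qquad P(\w^{k-1})\ge q_j(\w^{k-1})+\gamma D_j(\w^{k-1}),\qquad q_j(\bu)+\frac\nu2\|\bu\|^2\le h .
\]
By Young's inequality,
\[
\ip{\br^{k-1}}{\bd^k}\le\ip{\br^{k-1}}{\bd^{k-1}}+\frac{\|\br^{k-1}\|^2}m+\frac m4\|\z^k-\z^{k-1}\|^2 .
\]
Substituting these four relations in~\eqref{eq:local} gives
\begin{align}
V_k-(1-\tau)V_{k-1}\le{}&\tau\Big[s_k(\|\bu\|-\|\z^k\|)+\gamma\epsilon'\|\bd^k\|+\ip{\be^k}{\bd^k}-\frac{\nu-m}2\|\bd^k\|^2\Big]\notag\\
&+\gamma\big[D_j(\w^k)-(1-\tau)D_j(\w^{k-1})\big]+\frac{\|\br^k\|^2}m-\frac{(1-\tau)m}4\|\z^k-\z^{k-1}\|^2 .\label{eq:step}
\end{align}

\para{Step 3: the residual}Since $\w^k-\x^k=\tau(\z^k-\z^{k-1})$ and $\nabla p$ is $\rho$-Lipschitz,
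\[
\|\br^k\|^2\le2\rho^2\tau^4\|\z^k-\z^{k-1}\|^2+4\tau^2\big(\|\be^k\|^2+\|\tilde\be^k\|^2\big).
\]
By Lemma~\ref{l:weights}, $2\rho^2\tau^4\le m^2/8\le(1-\tau)m^2/4$. So the last two terms of~\eqref{eq:step} sum to at most $4\tau^2(\|\be^k\|^2+\|\tilde\be^k\|^2)/m$.

\para{Step 4: summation}Multiply~\eqref{eq:step} by $\pi_k/\tau_k$ and sum over $k$. The left side telescopes to $V_K-\pi_0V_0$. By~\eqref{eq:V}, we obtain~\eqref{eq:master} with
\[
R=\sum_k\pi_k\Big[\ip{\be^k}{\bd^k}-\zeta\|\bd^k\|+\frac{4\tau_k}m\big(\|\be^k\|^2+\|\tilde\be^k\|^2\big)\Big].
\]
All iterates are square integrable, by induction on $k$. Indeed, \eqref{eq:V} bounds $V_k$ below by $\frac m4\|\bd^k\|^2$ minus a constant. On the other hand, \eqref{eq:step} and Step~3 bound it above by an integrable term plus $O(1+\|\be^k\|)\|\bd^k\|$.

The vector $\bd^k$ is determined before $\w^k$ is broadcast, so Assumption~\ref{a:gar} gives $\E\ip{\be^k}{\bd^k}\le\zeta\,\E\|\bd^k\|$. By Lemma~\ref{l:weights},
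\[
\E R\le\frac{8\sigma^2}m\sum_k\pi_k\tau_k\le\frac{128\sigma^2}{mT}.\qedhere
\]
\end{proof}

\end{document}
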